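# FedCSA: Cross-Round Sharpness-Aware Aggregation and the Round Complexity of Smooth Convex Clients with Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication rounds are a principal cost of Federated Learning (FL). For smooth convex losses, accelerated gradient descent reaches error $O(1/T^2)$ in $T$ rounds. This paper obtains a faster rate when each client's private convex loss depends on $r$ public linear features that are bounded over a public compact convex set. Our method, FedCSA, selects cached local models across rounds and aggregates with divergences that describe their sharpness at every scale. With full participation and unrestricted local computation, it reaches error $\tilde O(r/T^3)$, regardless of the number of clients, the model dimension, and the similarity of the losses.

More generally, suppose the $p$-th derivatives are Lipschitz, and let $R=\min\{(r/\varepsilon)^{1/(p+2)},\varepsilon^{-1/(p+1)}\}$. FedCSA reaches expected error $\varepsilon$ in $\tilde O(R)$ rounds for $p\le3$ and in $\tilde O(\sqrt r\,R)$ rounds for $p\ge4$, using messages of $\tilde O(r^2)$ bits. Conversely, when $r$ is at least a large multiple of $\log(1/\varepsilon)$, every protocol with $\mathrm{poly}(1/\varepsilon)$-bit uploads needs $\tilde\Omega(R)$ rounds in the worst case.

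## 1 Introduction

FL trains a shared model by alternating between local computation and server aggregation (McMahan et al., 2017). Most aggregation rules use only the newest local models. FedCDA (Wang et al., 2024) instead caches several models per client and combines those with the smallest divergence. Its authors observe large empirical gains but note that their analysis gives no faster convergence. They also suggest that aggregation should account for the sharpness of each loss. This raises a basic question: *can cross-round information, divergence and sharpness provably save rounds, and how many?*

Some structure is needed. For unrelated high-dimensional clients, Arjevani & Shamir (2015) show that a broad class of methods cannot improve on the $\varepsilon^{-1/2}$ rounds of accelerated gradient descent, even with unlimited local computation. We study large models of which each client sees only $r$ linear features, as when a client touches a small part of a sparse model. The loss on these features is an arbitrary smooth convex function, so a client generally cannot afford to upload it.

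We find that the number of rounds is controlled by the *imbalance* of a loss, meaning how lopsided its level sets are around a cached model. Smoothness keeps high level sets balanced, because a smooth function is locally close to a polynomial. A slight entropic regularization keeps low level sets balanced. Together, the two effects gain a full power of $T$ at every order of smoothness. Our contributions are:

- We propose FedCSA and prove that its round count is linear in the imbalance, up to logarithmic factors (Theorem 1).
- For convex $r$-feature clients with Lipschitz $p$-th derivatives, we obtain the exponent $1/(p+2)$ in $1/\varepsilon$ (Theorem 2). For ordinary smooth losses, $\tilde O((r/\varepsilon)^{1/3})$ rounds suffice.
- We prove a lower bound for all protocols with polynomial-size uploads when $r\gtrsim\log(1/\varepsilon)$ (Theorem 3). It matches up to logarithms for $p\le3$, and up to an additional $\sqrt r$ for $p\ge4$.

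These results concern convex losses and a new algorithm. They are not guarantees for FedCDA itself.

## 2 Related Works

Three lines of work are closest to this paper.

**Round Complexity.** Similarity between clients can save rounds (Zhang & Xiao, 2015), but we assume none. Under $p$-th-order smoothness, Euclidean tensor methods attain $T^{-(3p+1)/2}$ up to logarithms (Gasnikov et al., 2019). With our per-client normalization, their constants grow with the number of clients when $p\ge2$. Non-Euclidean tensor methods avoid this growth and give $T^{-(p+1)}$ (Contreras et al., 2025), which is the rate we improve.

**Decomposable Optimization.** Dong et al. (2022) and Ghadiri et al. (2024) exploit low-dimensional summands to reduce the total number of queries or bits. Their bounds grow with the sum of the local dimensions. We count parallel rounds, and our bounds do not depend on the number of summands.

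**Splitting and Rescaling.** Our exchange step is a non-Euclidean analogue of the Peaceman–Rachford step in FedSplit (Pathak & Wainwright, 2020). It is constructed by a minimax argument in the style of Debrunner & Flor (1964). Barrier smoothing for decomposition appears in Necoara & Suykens (2009), and Hessian rescaling of a restarted primal-dual method in Xiong & Freund (2024).

We also borrow the entropic construction of Bubeck & Eldan (2015), area convexity from Sherman (2017), and the viewpoint of balanced sections from Caffarelli (1991). The lower bound combines pointer chasing (Nisan & Wigderson, 1993) with Reed–Solomon superimposed codes (Kautz & Singleton, 1964). Using polynomial codes to slow the accumulation of error along a chain follows an idea of Feige & Kilian (1997).

## 3 Setup

A server and $N$ clients seek to solve
$$\min_{w\in X}F(w)=\frac1N\sum_{n=1}^N\varphi_n(A_nw).\tag{1}$$
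Only client $n$ knows $\varphi_n:\mathbb R^r\to\mathbb R$. We write $\mathbb B_t$ for the closed Euclidean ball of radius $t$ about the origin of $\mathbb R^r$, and fix an integer $p\ge1$.

**Assumption 1 (Few Bounded Features).** *The nonempty compact convex set $X\subset\mathbb R^d$ and the linear maps $A_n:\mathbb R^d\to\mathbb R^r$ are public, and $A_nX\subset\mathbb B_1$.*

**Assumption 2 (Convexity and Smoothness).** *Each $\varphi_n$ is convex and $p$ times differentiable. Its $p$-th derivative is $1$-Lipschitz in operator norm on $\mathbb B_2$.*

**Assumption 3 (Bounded Gradient).** *For some $G\ge1$, $\|\nabla\varphi_n\|\le G$ on $\mathbb B_2$.*

The case $p=1$ is ordinary smoothness. Other feature radii and smoothness constants reduce to these by rescaling.

In each round, the server sends every client a message, and all clients then reply simultaneously. Memory, computation and shared randomness are unrestricted. A protocol has *error $\varepsilon$* if, for all permitted losses, the server outputs $\hat w\in X$ with $\mathbb EF(\hat w)-\min_XF\le\varepsilon$. For $0<\varepsilon\le1/2$, define
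$$R=\min\Big\{(r/\varepsilon)^{\frac1{p+2}},\ \varepsilon^{-\frac1{p+1}}\Big\},\qquad \ell=\log\frac{2rG}{\varepsilon},\qquad \Gamma=\begin{cases}1,&p\le3,\\ \sqrt r,&p\ge4.\end{cases}$$
Implied constants depend only on $p$ unless stated otherwise.

## 4 Methodology

The method has three components. The propositions in this section are proved in Appendices A.1–A.3.

**First, balanced surrogates.** Let $\psi$ be convex and differentiable on $\operatorname{int}\mathbb B_2$, with value $+\infty$ elsewhere. For $x\in\mathbb B_1$, put
$$B_x(h)=\psi(x+h)-\psi(x)-\langle\nabla\psi(x),h\rangle.$$
The *section* $\{h:B_x(h)\le\gamma\}$ describes the sharpness at $x$ at height $\gamma>0$. For $\kappa\ge1$, call it *$\kappa$-balanced* if some origin-centered ellipsoid $\mathcal E$ satisfies
$$\mathcal E/\kappa\subset\{B_x\le\gamma\},\qquad \{B_x\le\gamma\}\cap(\mathbb B_1-x)\subset\mathcal E.\tag{2}$$
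Call $\psi$ $\kappa$-balanced if all these sections are. The ellipsoid may change with both $x$ and $\gamma$.

**Proposition 1.** *Under Assumptions 2 and 3, each client can construct such a function $\psi_n$ with the following properties:*

1. *$\varphi_n\le\psi_n\le\varphi_n+\varepsilon/2$ and $\|\nabla\psi_n\|\le2G$ on $\mathbb B_1$.*
2. *$\psi_n$ is $\mu$-strongly convex, where $\mu=\Theta(\varepsilon/(r\ell))$ and $\mu\le1$.*
3. *$\psi_n$ is $\kappa$-balanced, where $\kappa=O(\Gamma R\ell)$.*

**Second, sharpness-aware potentials.** Fix $\kappa$-balanced functions $\psi_n$ with $\|\nabla\psi_n\|\le2G$ on $\mathbb B_1$. A *state* is a pair $z=(x,y)\in Z=\mathbb B_1\times\mathbb B_{2G}$. The *local models* of client $n$, together with their gradients, form the set
$$\mathcal G_n=\{(x,\nabla\psi_n(x)):x\in\mathbb B_1\}\subset Z.$$
The divergence of two states is $D(z,z')=\langle x-x',y-y'\rangle$. It lies in $[0,8G]$ when both belong to $\mathcal G_n$.

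A *potential* is a continuous function $\Phi$ on $Z$ with minimum zero such that both $\Phi$ and $\Phi-\langle x,y\rangle$ are convex. Fix a tolerance $0<\delta\le1/4$, and write $\ell_\delta=\log(G/\delta)$.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that, for every anchor $z^0\in\mathcal G_n$, client $n$ can describe in $O(r^2\log^2(\kappa rG/\delta))$ bits a potential satisfying*
$$\Phi(z)\le C_0\kappa\ell_\delta^2\big(D(z,z^0)+\delta\big)\qquad\text{for all }z\in\mathcal G_n.$$

The construction combines the ellipsoids of all dyadic heights into one function. It therefore does not need to know how far the anchor is from the optimum.

**Third, exchanging divergences.** Let $w^*$ minimize $\sum_n\psi_n(A_nw)$ over $X$, and put $z_n^*=(x_n^*,y_n^*)=(A_nw^*,\nabla\psi_n(A_nw^*))$. For a continuous function $f$ on $Z$, write $[f]=f-\min_Zf$.

**Proposition 3.** *(a) Given a potential $\Phi$, client $n$ can find a finitely supported distribution $P$ on $\mathcal G_n$, with mean $\bar z$, such that*
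$$[\Phi-D(\cdot,\bar z)]\le\Phi-\mathbb E_{z'\sim P}D(\cdot,z')\quad\text{on }Z.$$
*(b) Let $\Phi_1',\dots,\Phi_N'$ be continuous and nonnegative on $Z$, with each $\Phi_n'+\langle x,y\rangle$ convex. From these functions and the public data, the server can find $\hat z_1,\dots,\hat z_N\in Z$ such that*
$$\sum_n[\Phi_n'+D(\cdot,\hat z_n)]\,(z_n^*)\le\sum_n\Phi_n'(z_n^*).$$

Thus clients lower the total potential at the unknown optimum, and aggregation restores its convexity without raising it there.

### 4.1 FedCSA Algorithm

Algorithm 1 combines these steps. States sent in lines 5, 6 and 8 are rounded toward zero, coordinate by coordinate, to Euclidean error at most $\delta/(20G)$. They remain in $Z$. Both sides use the rounded values, so they always hold identical potentials.

**Algorithm 1: FedCSA**

**Input:** surrogates $\psi_n$, cache size $K=\lceil2C_0\kappa\ell_\delta^2\rceil$, and number of epochs $J=\lceil\log_2(8G/\delta)\rceil$.

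1. Each client chooses any anchor $z_n^0\in\mathcal G_n$.
2. For each of $J$ epochs, perform lines 3–7.
3. Each client empties its cache and uploads the potential $\Phi_n$ of Proposition 2 for its anchor.
4. Repeat lines 5–6 for $K$ rounds.
5. Each client applies Proposition 3(a), caches $P$, and uploads $\bar z_n$. Set $\Phi_n'=[\Phi_n-D(\cdot,\bar z_n)]$.
6. The server applies Proposition 3(b) and sends $\hat z_n$ to client $n$. Set $\Phi_n=[\Phi_n'+D(\cdot,\hat z_n)]$.
7. Each client selects one of its $K$ cached distributions uniformly and draws its new anchor from it.
8. After the last epoch, clients upload the first components $\tilde x_n$ of their anchors. The server returns $\hat w\in\arg\min_{w\in X}\sum_n\|A_nw-\tilde x_n\|^2$.

## 5 Theoretical Analysis

We first bound the rounds in terms of balance alone. We then specialize to smooth losses and show that the resulting exponent cannot be improved.

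**Theorem 1 (Convergence on Balanced Losses).** *Suppose Assumption 1 holds and each $\psi_n$ is $\kappa$-balanced with $\|\nabla\psi_n\|\le2G$ on $\mathbb B_1$. Algorithm 1 uses $O(\kappa\log^3(G/\delta))$ rounds, and its final anchors satisfy*
$$\mathbb E\,\frac1N\sum_nD(z_n^0,z_n^*)\le6\delta.$$

Appendix A.4 gives the proof. Combining this result with Proposition 1 yields the main upper bound.

**Theorem 2 (Upper Bound).** *Under Assumptions 1–3, FedCSA with $\delta=\mu(\varepsilon/(8G))^2$ has error $\varepsilon$ and uses $O(\Gamma R\ell^4)$ rounds. Messages have $O(r^2\ell^2)$ bits in $O(\ell)$ of these rounds and $O(r\ell)$ bits in the others.*

*Ideas of Proof:* Entropic regularization at temperature $g\approx\varepsilon/r$ bounds the imbalance at height $\gamma\ge g$ by $O(\gamma/g)$. Above the regularization error, smoothness bounds it by $O(\Gamma(1+\gamma^{-1/(p+1)}))$. The smaller bound is $O(\Gamma g^{-1/(p+2)})$. Appendix A.5 completes the argument.

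**Theorem 3 (Lower Bound).** *For every $p\ge1$ and $\alpha\ge1$, there are constants $c,C>0$ with the following property. For all $0<\varepsilon\le c$ and $r\ge C\log(1/\varepsilon)$, there are $N,d,X,A_1,\dots,A_N$ satisfying Assumption 1 such that every protocol with error $\varepsilon$ under Assumptions 2 and 3, with $G=1$, and with at most $\varepsilon^{-\alpha}$ bits per client reply, uses at least*
$$cR/\log(1/\varepsilon)$$
*rounds. The server's messages may have any length.*

*Ideas of Proof:* We encode a chain of private lookup tables as a flow problem. Each table entry is checked by many clients, while two entries share few clients. Flow that has left the correct path therefore conceals little further error, so any accurate solution reveals the endpoint. Finding that endpoint takes one round per table. Appendix A.6 has the details.

Consequently, for $p\le3$ and a sufficiently large polynomial message size, the minimax number of rounds is $\tilde\Theta(R)$ whenever $r\ge C\log(1/\varepsilon)$ and $r,G$ are polynomially bounded in $1/\varepsilon$. For ordinary smooth losses it is
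$$\tilde\Theta\big(\min\{(r/\varepsilon)^{1/3},\ \varepsilon^{-1/2}\}\big).$$
If $r$ is also polylogarithmic in $1/\varepsilon$, it is $\tilde\Theta(\varepsilon^{-1/(p+2)})$ for every $p$.

## 6 Conclusion

For smooth convex clients with few public features, cross-round selection and sharpness-aware aggregation gain one power of $T$ over acceleration, at a price polynomial in $r$. Our lower bound shows that no larger gain in the exponent is possible once $r$ is a large multiple of $\log(1/\varepsilon)$.

The results count communication only, and we make no running-time or empirical claim. The hard instance uses a flow polytope, so particular constraint sets may permit faster rates. We also leave a factor $\sqrt r$ between the bounds for $p\ge4$, and we do not treat partial participation or nonconvex losses.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
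- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- L. Caffarelli. Some regularity properties of solutions of Monge Ampère equation. *Comm. Pure Appl. Math.*, 1991.
- J. P. Contreras, C. Guzmán, and D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. *COLT*, 2025.
- H. Debrunner and P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, 1964.
- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.
- U. Feige and J. Kilian. Making games short. *STOC*, 1997.
- A. Gasnikov et al. Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives. *COLT*, 2019.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
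- W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- I. Necoara and J. Suykens. Interior-point Lagrangian decomposition method for separable convex optimization. *J. Optim. Theory Appl.*, 2009.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- R. Pathak and M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- H. Wang, H. Xu, Y. Li, Y. Xu, R. Li, and T. Zhang. FedCDA: Federated learning with cross-round divergence-aware aggregation. *ICLR*, 2024.
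- Z. Xiong and R. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942, 2024.
- Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.

## A Proofs

### A.1 Proof of Proposition 1

We omit the client index and write $s=p+1$.

**Lemma 1.** *Let $f$ be convex, and suppose its degree-$p$ Taylor polynomial at $x\in\mathbb B_1$ has remainder at most $\|h\|^s$ in absolute value for $\|h\|\le1/2$. Suppose $0\le\psi-f\le\gamma$ on $\mathbb B_{3/2}$, and that $\{B_x\le\gamma\}\cap(\mathbb B_1-x)\subset\mathbb B_a$ with $a\le2$. Then the section at height $\gamma$ is $O(\Gamma(1+a\gamma^{-1/s}))$-balanced.*

*Proof.* Let $\tau=\min\{\gamma^{1/s},1/2\}$. On $\mathbb B_\tau$, the function $B_x$ is within $2\gamma$ of a polynomial $Q$ of degree at most $p$.

Suppose $\|h\|\le\tau$ and $B_x(h)\le\gamma$. Convexity gives $0\le B_x(th)\le\gamma$ for $t\in[0,1]$, so $|Q(th)|\le3\gamma$ there. Equivalence of norms on univariate polynomials of degree at most $p$ gives $|Q(-h)|=O(\gamma)$. Hence, for a constant $C_1\ge8$ depending only on $p$, the point $h$ belongs to the symmetric convex body
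$$\mathcal C=\{h\in\mathbb B_\tau:B_x(h)+B_x(-h)\le C_1\gamma\}.$$
Since $B_x$ is convex, nonnegative and zero at the origin, it follows that
$$\mathcal C/C_1\subset\{B_x\le\gamma\},\qquad \{B_x\le\gamma\}\cap(\mathbb B_1-x)\subset\max\{1,a/\tau\}\,\mathcal C.$$
As $a/\tau\le4+a\gamma^{-1/s}$, it remains to find a centered ellipsoid with $\mathcal E_0\subset\mathcal C\subset2\Gamma\mathcal E_0$.

For $p\ge4$, use John's theorem: every symmetric convex body in $\mathbb R^r$ lies between a centered ellipsoid and its dilation by $\sqrt r$.

For $p\le3$, put $M=\nabla^2f(x)$ if $p\ge2$ and $M=0$ if $p=1$. The odd Taylor terms cancel, so
$$|B_x(h)+B_x(-h)-h^\top Mh|\le4\gamma\qquad(h\in\mathbb B_\tau).$$
The ellipsoid $\mathcal E_0=\{h:\|h\|^2/\tau^2+2h^\top Mh/(C_1\gamma)\le1\}$ then satisfies $\mathcal E_0\subset\mathcal C\subset2\mathcal E_0$. ∎

**Case 1: $r>\varepsilon^{-1/s}$.** Here $R=\varepsilon^{-1/s}$. Take $\psi=f=\varphi+\frac\varepsilon2\|\cdot\|^2$. Properties 1 and 2 are immediate. Apply Lemma 1 with $a=\min\{2,\sqrt{2\gamma/\varepsilon}\}$. Because $s\ge2$, we have $a\gamma^{-1/s}\le2\varepsilon^{-1/s}$ for every $\gamma>0$. This proves property 3.

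**Case 2: $r\le\varepsilon^{-1/s}$.** Here $r\le R=(r/\varepsilon)^{1/(s+1)}$. Choose $g=\Theta(\varepsilon/(r\ell))$ small enough that
$$\beta:=g\big(1+r\log(2G/g)\big)\le\varepsilon/2.$$
With $\xi$ uniform on $\mathbb B_2$, define
$$\Lambda(\theta)=\log\mathbb E\exp\big(\langle\theta,\xi\rangle-\varphi(\xi)/g\big),\qquad \psi=g\Lambda^*,$$
where $\Lambda^*$ is the convex conjugate. Its domain is $\operatorname{int}\mathbb B_2$, the set of means of this exponential family.

Bounding the expectation by a maximum and conjugating gives $\psi\ge\varphi$. For $x\in\mathbb B_{3/2}$, restrict the expectation to the ball of radius $g/G$ about $x$. Jensen's inequality gives $g\Lambda(\theta)\ge g\langle\theta,x\rangle-\varphi(x)-\beta$, so $\psi(x)\le\varphi(x)+\beta$. For $x\in\mathbb B_1$ and any unit vector $e$,
$$\tfrac12\langle\nabla\psi(x),e\rangle\le\psi(x+e/2)-\psi(x)\le G/2+\beta\le G.$$
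This proves property 1. The Hessian of $\Lambda$ is the covariance of a distribution on $\mathbb B_2$, so it is at most $4I$. Property 2 follows with $\mu=g/4$.

For property 3 we use three published facts:

- A centered real log-concave random variable $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck & Eldan, 2015). Hence $\Lambda$ is standard self-concordant.
- The conjugate of a nondegenerate standard self-concordant function is standard self-concordant (Nesterov & Nemirovskii, 1994, §2.4).
- For such a function, a displacement of local Hessian norm $t$ has Bregman divergence at least $t-\log(1+t)$. If $t<1$, it stays in the domain and has Bregman divergence at most $-t-\log(1-t)$ (Nesterov, 2004, §4.1).

Thus, for $t^2=h^\top\nabla^2\Lambda^*(x)h$, we have $B_x(h)\ge\frac g4\min\{t,t^2\}$, and $B_x(h)\le gt^2$ when $t\le1/2$. Put $\lambda=\gamma/g$. In this norm, the section at height $\gamma$ contains the ball of radius $\frac12\min\{1,\sqrt\lambda\}$ and lies in the ball of radius $4\max\{\lambda,\sqrt\lambda\}$. It is therefore $8\max\{1,\gamma/g\}$-balanced.

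Use this bound for $\gamma\le\max\{\beta,g^{s/(s+1)}\}$. For larger $\gamma$, use Lemma 1 with $f=\varphi$ and $a=2$. Together they give
$$\kappa=O\big(r\ell+\Gamma g^{-1/(s+1)}\big)=O(\Gamma R\ell).\qquad∎$$

### A.2 Proof of Proposition 2

For $z\in\mathcal G_n$, write $(u,v)=z-z^0$, $D=\langle u,v\rangle$ and $B=B_{x^0}$. Then $\|u\|\le2$ and $\|v\|\le4G$. The tangent inequalities for $\psi_n$ at $x$ and $x^0$ give
$$B(u)\le D,\qquad \langle v,h\rangle\le D+B(h)\quad\text{for all }h.\tag{3}$$

**Step 1: one matrix per height.** Let $\gamma_j=2^j\delta$ and $\lambda_j=6\kappa\gamma_j$ for $0\le j\le J$, so that $8G\le\gamma_J<16G$. We construct invertible symmetric matrices $W_j$ such that, for every $z\in\mathcal G_n$,
$$\|W_ju\|\le\max\{1,D/\gamma_j\},\qquad \|W_j^{-1}v\|\le\lambda_j\ \text{ if }D\le\gamma_j.\tag{4}$$
The matrix $W_J=I/2$ works at the top height.

For $j<J$, write the ellipsoid in (2) at height $\gamma_j$ as $\{h:\|Uh\|\le1\}$, with $U$ positive definite. By (3) and convexity, $u/\max\{1,D/\gamma_j\}$ lies in this ellipsoid. If $D\le\gamma_j$, maximizing (3) over $\|Uh\|\le1/\kappa$ gives $\|U^{-1}v\|\le2\kappa\gamma_j$.

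Clip the eigenvalues of $U$ to $[1/2,4G/\gamma_j]$ and call the result $U_1$. Then
$$U_1^2\preceq U^2+I/4,\qquad U_1^{-2}\preceq U^{-2}+(\gamma_j/(4G))^2I.$$
Hence $\|U_1u\|\le\sqrt2\max\{1,D/\gamma_j\}$, and $\|U_1^{-1}v\|\le\sqrt5\kappa\gamma_j$ when $D\le\gamma_j$.

Round $U_1/2$ to a symmetric $W_j$ with operator-norm error at most $1/16$. The first bound in (4) follows from $\sqrt2/2+1/8<1$. The second follows from $W_j=(U_1/2)(I+E)$ with $\|E\|\le1/4$, since $\frac83\sqrt5<6$. Each entry needs $O(\log(rG/\delta))$ bits.

**Step 2: a building block.** Let $\sigma=\delta/G$. For $(a,b)\in\mathbb B_1\times\mathbb R^r$, define
$$\omega(a,b)=\rho\|a\|^2+5\rho\log(\rho/\sigma),\qquad \rho=\sqrt{\sigma^2+\|b\|^2}.$$
This is a vector version of Sherman's regularizer. Along a line with direction $(\dot a,\dot b)$, we have $\rho''=(\|\dot b\|^2-\rho'^2)/\rho\ge0$. Therefore
$$(\rho\|a\|^2)''\ge2\rho\|\dot a\|^2-4|\rho'|\|\dot a\|\ge\rho\|\dot a\|^2-4\|\dot b\|^2/\rho,$$
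$$(\rho\log(\rho/\sigma))''\ge\rho'^2/\rho+\rho''=\|\dot b\|^2/\rho.$$
It follows that $\omega''\ge\rho\|\dot a\|^2+\|\dot b\|^2/\rho\ge2|\langle\dot a,\dot b\rangle|$. So both $\omega$ and $\omega-\langle a,b\rangle$ are convex. Moreover, $\omega\ge0$, $\omega(0,0)=0$, and
$$\omega(a,0)\le\sigma,\qquad \omega(a,b)=O\big(\ell_\delta\max\{1,\|b\|\}\big)\ \text{ for }\|b\|\le8G/\delta.\tag{5}$$

**Step 3: combining the heights.** For general $(u,v)$, define
$$V(u,v)=\min\sum_{j=0}^J\lambda_j\big(\omega(a_j,b_j)+\omega(b_j,W_ju-a_j)\big),$$
where the minimum is over $a_j,b_j\in\mathbb B_1$ with $\sum_j\lambda_jW_jb_j=v$. The top height alone makes this feasible whenever $\|v\|\le24G$. The constraint implies
$$\langle u,v\rangle=\sum_j\lambda_j\big(\langle a_j,b_j\rangle+\langle b_j,W_ju-a_j\rangle\big).$$
Partial minimization preserves convexity, so Step 2 shows that $V$ and $V-\langle u,v\rangle$ are convex. Also $V\ge0$ and $V(0,0)=0$.

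Now take $(u,v)=z-z^0$ with $z\in\mathcal G_n$, and let $i$ be the least index with $\gamma_i\ge D$. Set $b_i=W_i^{-1}v/\lambda_i$ and all other $b_j=0$. Set $a_j=W_ju$ for $j\ge i$ and $a_j=0$ for $j<i$. These choices are feasible by (4). By (4) and (5):

- each height $j<i$ costs $O(\kappa\ell_\delta D)$;
- height $i$ costs $O(\kappa\ell_\delta(D+\delta))$, since $\gamma_i\le2D+\delta$;
- the remaining heights together cost at most $\sigma\sum_j\lambda_j=O(\kappa\delta)$.

Thus $V(u,v)=O(\kappa\ell_\delta^2(D+\delta))$.

**Step 4: rounding the anchor.** Taking every $a_j=0$ and only $b_J$ nonzero bounds $V$ by a polynomial in $\kappa G/\delta$ on $\mathbb B_3\times\mathbb B_{5G}$. Being convex and nonnegative, $V$ has a polynomial Lipschitz constant on $\mathbb B_2\times\mathbb B_{4G}$.

Round $z^0$ toward zero to $\tilde z^0\in Z$, using $O(\log(\kappa rG/\delta))$ bits per coordinate, so that $V(z-z^0)$ changes by at most $\delta$ for all $z\in Z$. Then $\Phi(z)=V(z-\tilde z^0)$ is the required potential. It is specified by $\tilde z^0$ and the $J+1$ matrices. ∎

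### A.3 Proof of Proposition 3

We use the minimax theorem: for a continuous convex–concave function on a product of compact convex sets, the minimum and maximum commute.

**(a)** Consider the payoff $\Phi(z)-\mathbb E_PD(z,z')$. It is convex in $z$. It depends affinely on the moments $\mathbb E_P(x',y',\langle x',y'\rangle)$, which range over a compact convex set as $P$ ranges over finitely supported distributions on $\mathcal G_n$.

For any $z=(x,y)$, the point mass at $(x,\nabla\psi_n(x))$ gives payoff $\Phi(z)\ge0$. Hence a single $P$ makes the payoff nonnegative on all of $Z$. This payoff differs from $\Phi-D(\cdot,\bar z)$ by a constant. Subtracting its nonnegative minimum proves (a).

**(b)** For $(z_n)\in Z^N$, $w\in X$ and $(\hat y_n)\in\mathbb B_{2G}^N$, consider
$$\sum_n\Big(\Phi_n'(z_n)+\langle x_n-A_nw,y_n\rangle-\langle x_n,\hat y_n\rangle\Big)+\min_{w'\in X}\sum_n\langle A_nw',\hat y_n\rangle.\tag{6}$$
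This is convex in $(z_n)$ and concave in $(w,\hat y)$. For any $(z_n)$, take $\hat y=y$ and let $w$ minimize $\sum_n\langle A_nw,y_n\rangle$. The payoff is then $\sum_n\Phi_n'(z_n)\ge0$. Hence a single pair $(w,\hat y)$ makes (6) nonnegative everywhere. Set $\hat z_n=(A_nw,\hat y_n)$.

The payoff differs by a constant from the separable function $\sum_n(\Phi_n'(z_n)+D(z_n,\hat z_n))$. So $\sum_n[\Phi_n'+D(\cdot,\hat z_n)]\,(z_n)$ equals (6) minus its minimum, and is at most (6).

Evaluate at $(z_n^*)$. Optimality of $w^*$ gives $\sum_n\langle x_n^*-A_nw,y_n^*\rangle\le0$. The last term of (6) is at most $\sum_n\langle x_n^*,\hat y_n\rangle$. Thus (6) is at most $\sum_n\Phi_n'(z_n^*)$. ∎

### A.4 Proof of Theorem 1

Lines 5 and 6 together add an affine function to $\Phi_n$ and leave its minimum at zero. Hence $\Phi_n$ remains a potential, and both parts of Proposition 3 always apply. Rounding a transmitted state changes its divergence function by at most $\delta/2$ on $Z$. It therefore changes the normalized function by at most $\delta$.

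Condition on the start of an epoch. Let $\Delta=\frac1N\sum_nD(z_n^0,z_n^*)$, and let $P_{n,k}$ be the distributions cached during the epoch. Telescoping Proposition 3, and using nonnegativity of the final potentials, gives
$$\sum_{k=1}^K\frac1N\sum_n\mathbb E_{z'\sim P_{n,k}}D(z_n^*,z')\le C_0\kappa\ell_\delta^2(\Delta+\delta)+2K\delta.$$
Here Proposition 2 bounds the initial potentials, since $z_n^*\in\mathcal G_n$.

By line 7, the left side is $K$ times the conditional expectation of the next value $\Delta^+$. Thus $\mathbb E\Delta^+\le\Delta/2+5\delta/2$. Initially $\Delta\le8G$, so after $J$ epochs,
$$\mathbb E\Delta\le8G\,2^{-J}+5\delta\le6\delta.$$
The number of rounds is $O(JK)=O(\kappa\ell_\delta^3)$. ∎

### A.5 Proof of Theorem 2

Use the surrogates of Proposition 1. Property 1 gives $F(w^*)\le\min_XF+\varepsilon/2$. Property 2 and Theorem 1 give
$$\mathbb E\,\frac1N\sum_n\|x_n^0-x_n^*\|^2\le6\delta/\mu.$$
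Line 8 projects $(\tilde x_n)$ onto the convex set $\{(A_nw)_n:w\in X\}$, which contains $(x_n^*)$. Projection cannot increase the distance to that point. By Assumption 3 and Cauchy–Schwarz,
$$\mathbb EF(\hat w)-\min_XF\le\varepsilon/2+G\big(\sqrt{6\delta/\mu}+\delta\big)\le\varepsilon.$$
Finally, $\kappa=O(\Gamma R\ell)$ and $\log(\kappa rG/\delta)=O(\ell)$. The round and message bounds follow from Theorem 1 and Proposition 2. ∎

### A.6 Proof of Theorem 3

Constants in this proof may depend on $p$ and $\alpha$. Set
$$k=6+\lceil(p+3)\alpha\rceil,\quad m=\lceil16k\log(1/\varepsilon)\rceil,\quad j=\Big\lfloor\frac r{2m+1}\Big\rfloor,\quad H=\Big\lfloor\frac{c_1R}m\Big\rfloor,$$
where $c_1\in(0,1)$ is a small constant chosen in Step 3. Choose a prime $q\in[16kH,32kH]$. For large enough $C$ and small enough $c$,
$$j\ge\max\{1,r/(6m)\},\qquad \varepsilon^{-1/(p+3)}\le H\le q\le1/\varepsilon.$$
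In particular, each reply has at most $q^{k-6}$ bits.

**Step 1: the public data.** Let $\mathcal S$ be the set of polynomials of degree less than $k$ over $\mathbb F_q$, and let $S=q^k$. Two distinct members agree at fewer than $k$ points.

Choose unit vectors $u_s\in\mathbb R^m$, for $s\in\mathcal S$, with pairwise inner products at most $1/2$. They exist because a pair of independent normalized sign vectors fails with probability at most $e^{-m/8}\le S^{-2}$. Define the unit vectors $e_{s,s'}=(1,u_s,u_{s'})/\sqrt3$.

Fix $s_0\in\mathcal S$. Let $X$ be the polytope of unit flows from $s_0$ through $H$ complete layers. Its variables $w_h(s,s')\ge0$ satisfy
$$\sum_{s'}w_1(s,s')=\mathbf 1\{s=s_0\},\qquad \sum_{s'}w_{h+1}(s,s')=\sum_{s'}w_h(s',s)\quad(h<H).$$
Partition $\mathbb F_q$ into $\lceil q/j\rceil$ groups of size at most $j$. There is one client $(h,a,I)$ for each layer $h$, point $a\in\mathbb F_q$ and group $I$. Thus $N=Hq\lceil q/j\rceil\le Hq^2$. For each $\xi\in I$, the client's feature vector contains the block
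$$\sum_{s:\,s(a)=\xi}\ \sum_{s'}w_h(s,s')\,e_{s,s'}.$$
Pad with zeros to dimension $r$. Each layer has total flow one, so Assumption 1 holds.

**Step 2: the private losses.** Draw independent uniformly random functions $\pi_1,\dots,\pi_H:\mathcal S\to\mathcal S$, and put $s_h=\pi_h(s_{h-1})$.

For client $(h,a,I)$ and each $s$ with $s(a)\in I$, let $L_s$ be the linear functional that pairs block $s(a)$ with the unit vector $(-3,4u_s,-u_{\pi_h(s)})/\sqrt{26}$. Within that block,
$$\sqrt{78}\,L_s(e_{t,t'})=\big(1-\langle u_{\pi_h(s)},u_{t'}\rangle\big)-4\big(1-\langle u_s,u_t\rangle\big).\tag{7}$$
This equals zero for $(t,t')=(s,\pi_h(s))$. It is at least $1/2$ when $t=s$ and $t'\ne\pi_h(s)$, and it lies in $[-8,0]$ when $t\ne s$. Give the client the loss
$$\varphi(x)=c_p\,m^{-(p+1)}Q(x)^{(p+1)/m},\qquad Q(x)=\sum_{s:\,s(a)\in I}(L_s(x))_+^m.$$

We check that a small constant $c_p>0$ makes this loss permissible. It is convex because $Q^{1/m}$ is convex and nonnegative. We have $m\ge p+2$ and $S^{1/m}\le2$. By Hölder's inequality, for $i\le p+1$ the $i$-th derivative of $Q$ has norm at most $(2m)^iQ^{1-i/m}$. The chain rule then gives, on $\{Q>0\}$,
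$$\big\|\nabla^i\big(Q^{(p+1)/m}\big)\big\|=O\big(m^iQ^{(p+1-i)/m}\big)\qquad(i\le p+1).$$
Also $Q(x)^{1/m}\le2\operatorname{dist}(x,\{Q=0\})$. Hence $\varphi$ is $C^p$, with its derivatives through order $p$ vanishing on $\{Q=0\}$. Integrating along segments shows that its $p$-th derivative is $O(c_p)$-Lipschitz. Since $Q(0)=0$, its gradient is $O(c_p)$ on $\mathbb B_2$. So Assumptions 2 and 3 hold with $G=1$ for small $c_p$.

By (7), the flow along $s_0,\dots,s_H$ makes every $L_s$ nonpositive. Therefore $\min_XF=0$.

**Step 3: an accurate solution reveals $s_H$.** Fix $w\in X$. Let $1-\eta_h$ be the flow reaching $s_h$ after layer $h$, with $\eta_0=0$. Let $b_h$ be the flow in layer $h$ from $s_{h-1}$ to vertices other than $s_h$. Then $\eta_h\le\eta_{h-1}+b_h$.

For each $a$, consider the client $(h,a,I)$ with $s_{h-1}(a)\in I$, and let $d_{h,a}$ be the positive part of $L_{s_{h-1}}$ at its feature vector. Let $f_{h,a}$ be the flow in layer $h$ leaving vertices $t\ne s_{h-1}$ with $t(a)=s_{h-1}(a)$. Equation (7) and the agreement bound for polynomials give
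$$9d_{h,a}\ge b_h/2-8f_{h,a},\qquad \sum_af_{h,a}\le k\eta_{h-1}.$$
Averaging over $a$ and using $q\ge16kH$, we obtain
$$\eta_h\le\Big(1+\frac1H\Big)\eta_{h-1}+\frac{18}q\sum_ad_{h,a}.$$
The $Hq$ clients involved are distinct, and each has loss at least $c_p(d_{h,a}/m)^{p+1}$. Solving the recursion and applying Jensen's inequality gives
$$\eta_H\le\frac{49}{q}\sum_{h,a}d_{h,a}\le49Hm\Big(\frac{\lceil q/j\rceil F(w)}{c_p}\Big)^{1/(p+1)}.$$
Suppose $F(w)\le2\varepsilon$. Since $Hm\le c_1R$ and $\lceil q/j\rceil=O(1+Hm/r)$,
$$\eta_H^{p+1}=O\big(c_1(\varepsilon R^{p+1}+\varepsilon R^{p+2}/r)\big)=O(c_1).$$
Choose $c_1$ so that this forces $\eta_H<1/2$. The endpoint $s_H$ is then the unique vertex receiving more than half of the flow.

By Markov's inequality, a protocol with error $\varepsilon$ identifies $s_H$ with probability at least $1/2$. We may fix its randomness while preserving this probability over the random functions.

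**Step 4: fewer than $H$ rounds cannot identify $s_H$.** Suppose the protocol uses at most $H-1$ rounds, and pad it to exactly that many. Let $Y_t$ consist of all replies through round $t$, together with $\pi_1,\dots,\pi_t$. Then $Y_t$ determines $s_t$.

A reply from layer $h$ depends only on earlier replies and $\pi_h$. Each value of $Y_t$ therefore specifies a product event, so the functions $\pi_h$ are independent conditionally on $Y_t$.

Let $\theta_t$ be the expected total variation distance between the law of $s_{t+1}$ given $Y_t$ and the uniform law. Clearly $\theta_0=0$. For $1\le t<H$, let $M_t$ denote the round-$t$ replies from layer $t+1$. Let $\tau(s)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_{t+1}(s)$ given $(Y_{t-1},M_t)$.

By conditional independence, the rest of $Y_t$ gives no further information about $\pi_{t+1}$. Moreover, $s_t$ and $M_t$ are independent given $Y_{t-1}$. Consequently,
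$$\theta_t=\mathbb E\,\tau(s_t)\le\theta_{t-1}+\frac1S\sum_s\mathbb E\,\tau(s)\le\theta_{t-1}+\sqrt{\frac{\mathrm I(\pi_{t+1};Y_{t-1},M_t)}{2S}},$$
where $\mathrm I$ is mutual information in nats. The last step uses Pinsker's inequality, Jensen's inequality and the independence of the entries of $\pi_{t+1}$.

The revealed functions $\pi_1,\dots,\pi_{t-1}$ are independent of $\pi_{t+1}$. So the mutual information is at most the entropy of all replies, which is at most $2HNq^{k-6}$. Summing over $t$,
$$\theta_{H-1}\le H\sqrt{HNq^{-6}}\le H^2/q^2\le1/256.$$
The output is determined by $Y_{H-1}$. It identifies $s_H$ with probability at most $1/S+1/256<1/2$, contradicting Step 3. Thus at least $H=\Omega(R/\log(1/\varepsilon))$ rounds are necessary. ∎
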